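# The Cost of Finding Customer Segments in Data-Driven Assortment Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

An online retailer with $N$ products and $C$ display slots serves customers from $I$ profiles with unknown preferences. Dynamic clustering promises this retailer both the revenue of a good segmentation and the segments themselves. We ask how much data each takes when the profiles do not form exact clusters, and we show that the two answers differ polynomially. We fix $C$ and consider independent demand, or multinomial logit demand with preference weights at most one. First, we give a policy whose expected revenue from $T$ customers falls short of that of the best $K$-segment plan by at most $\tilde O(\sqrt{K(I+N)T})$, in every market and for all $K$ at once. Second, we show that reporting $K$ near-optimal segments takes $\tilde\Theta(I+NI^{1-1/(KC)})$ customers in the worst case, although $\tilde O(I+N)$ suffice when there are $K$ exact clusters. This result assumes equally likely profiles, equal prices, fixed $K\ge2$, a sufficiently small fixed tolerance, and large $N$ and $I/\ln N$. It implies that any policy limited to $K$ segments at a time has linear worst-case regret up to that horizon.

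**Keywords:** Assortment Personalization, Customer Segmentation, Multi-Armed Bandit, Sample Complexity

## 1 Introduction

**Motivation and Objective.** A retailer that learns each customer profile separately must try every product on every profile, which takes on the order of $IN$ customers. Bernstein et al. (2019) propose to shorten this process by *dynamic clustering*: the retailer estimates a mapping of profiles to segments and pools the data within each segment. They point to two benefits. Pooling raises revenue, and the estimated segments are of interest to managers in their own right.

Their model defines a cluster as a set of profiles with identical preferences. Their case study, however, fits separate parameters to each of 42 profiles, so nothing makes any two profiles coincide. In such a market there is no true mapping to recover. There is still a *best* way to divide the profiles into $K$ segments and give each segment one assortment. This raises a question: is finding the best segments any harder than earning their revenue? We show that it is much harder, and we determine by how much.

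**Model.** We use the arrival process and the two demand models of Bernstein et al. (2019), but assume no relation between the preferences of different profiles. Under multinomial logit (MNL) demand, we assume that no product is more attractive than the no-purchase option. The benchmark $V_K$ is the revenue per customer of the best plan with $K$ segments. In this section $C$ is fixed, and tildes hide logarithmic factors.

**Main Contributions.** We obtain three results.

*The revenue of the best segmentation can be earned without any cluster structure.* We propose a *referral* policy, in which a product that improves one profile's assortment is passed on to others. Its regret against $V_K$ is $\tilde O(\sqrt{K(I+N)T})$ for every $K$ simultaneously (Theorem 1). Lu and Zhang (2026) obtained this rate for one display slot, exact clusters and known $K$. Our result needs none of these three conditions.

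*Finding the segments is polynomially harder.* Suppose that profiles are equally likely, prices are equal, $K\ge2$ is fixed, and $N$ and $I/\ln N$ are large. For a sufficiently small fixed tolerance, reporting $K$ near-optimal segments takes $\tilde\Theta(I+NI^{1-1/(KC)})$ customers in the worst case (Theorem 2). The lower bound allows adaptive experiments and unlimited computation. With four slots, as in the case study, and five segments, the exponent of $I$ is $0.95$, compared with $1$ for learning each profile separately. The difficulty disappears if the market has $K$ exact clusters or if the retailer may report sufficiently many extra segments (Proposition 1).

*The greedy ratio is a statistical threshold.* In the same setting, take one slot and independent demand, and allow a fixed number $K'\ge K$ of segments. Then $\tilde O(I+N)$ customers suffice to secure the fraction $1-(1-1/K)^{K'}$ of $V_K$, up to any fixed tolerance. Any larger fraction requires $\Omega(N\sqrt I)$ customers, provided that $I/N^2$ is small. This order is tight, up to logarithms, just above the threshold (Theorem 3).

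**Organization of the Paper.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 treats earning and Section 5 treats finding. Section 6 concludes. The proofs are in Appendix A.

## 2 Literature Review

Our work draws on three streams of research.

**Assortment Learning with Shared Structure.** Caro and Gallien (2007), Rusmevichientong et al. (2010), Sauré and Zeevi (2013) and Agrawal et al. (2019) study assortment learning for a homogeneous population. Kallus and Udell (2020) allow many profiles with a low-rank parameter matrix. Bernstein et al. (2019) assume clusters, and they analyze one-slot policies that use a fixed mapping.

Clustered bandits are studied by Gentile et al. (2014) and Maillard and Mannor (2014), among others. For one slot and $K$ exact clusters, Lee et al. (2023) prove a regret bound of $\tilde O(\sqrt{K^3(I+N)T})$ and a lower bound of $\Omega(\sqrt{K(I+N)T})$. Lu and Zhang (2026) close this gap. Their policy does not recover the clusters either, but it takes $K$ as an input and relies on equal means within a cluster. We borrow the grouping of profiles by arrival frequency from Lee et al. Like Lu and Zhang, we stop an experiment early when it falls behind the current plan.

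**Collaboration Without Identical Preferences.** Azizi et al. (2022) compete with the best $K$ arms over a sequence of arbitrary bandit tasks. This is our benchmark for $C=1$, with profiles served one after another. In our notation, their bound is $\tilde O(K^{3/2}\sqrt{IT}+K^{4/3}(N/I)^{1/3}T)$ for known $K$.

The idea of mixing random exploration with imitation of successful peers is due to Awerbuch et al. (2005), who consider noiseless binary preferences. Awerbuch and Kleinberg (2008) study collaboration in adversarial bandits. Our selection rule also resembles the Pólya urn behind the Dirichlet process (Blackwell and MacQueen 1973). We tie the amount of exploration to the gains already made, which lets one policy serve all values of $K$.

**Optimal Segmentation.** Kleinberg et al. (2004) formulate segmentation as an optimization problem with known preferences; see also Zhang and Misra (2022) and El Housni and Topaloglu (2023). For one slot the objective is submodular. The greedy guarantee is due to Nemhauser et al. (1978), and limits on improving it are due to Nemhauser and Wolsey (1978) and Feige (1998).

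The closest work to Section 5 is Simchowitz et al. (2016). They hide a good $K$-set of arms using a distribution whose lower-order marginals are independent, in a model where each query is answered by a fresh customer. We use the same device. In our model profiles return, so the retailer can assemble joint information over several visits, and this produces the exponent of $I$. We also construct such a distribution for assortments under both demand models.

## 3 Model and Preliminaries

**Problem Definition.** The products are $\mathcal N=\{1,\dots,N\}$, with $N\ge2$ and prices $r_j\in[0,1]$. The feasible assortments are $\mathcal S=\{S\subseteq\mathcal N:|S|\le C\}$. Customer $t=1,\dots,T$ has profile $i_t\in\mathcal I=\{1,\dots,I\}$, drawn independently from a distribution $p$. The retailer sees $i_t$, offers $S_t\in\mathcal S$, and observes the purchases. Neither $p$ nor the preferences are known, and policies may randomize.

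**Demand Model.** Given their profiles and assortments, customers act independently. Let $f_i(S)$ be the expected revenue from offering $S$ to profile $i$.

*Independent Demand.* Each displayed product $j$ is bought independently with probability $\mu^i_j\in[0,1]$. We measure revenue per slot, so that $f_i(S)=C^{-1}\sum_{j\in S}r_j\mu_j^i$. For this model we set $\kappa:=C$.

*MNL Demand.* Profile $i$ has weights $\nu^i_j\in(0,1]$ and buys $j\in S$ with probability $\nu^i_j/(1+\sum_{l\in S}\nu^i_l)$. Thus $f_i(S)=\sum_{j\in S}r_j\nu_j^i/(1+\sum_{j\in S}\nu_j^i)$. For this model we set $\kappa:=C(C+1)$.

In both models, the realized revenue from a customer lies in $[0,1]$.

**Segmentations.** A *plan* $a=(a_i)_{i\in\mathcal I}$ assigns an assortment to each profile and has value $V(a):=\sum_ip_if_i(a_i)$. A *$K$-segmentation* is a plan with at most $K$ distinct assortments, and $V_K$ is the largest value of such a plan. The regret of a policy $\pi$ against $K$ segments is

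$$R_K^\pi(T):=TV_K-J^\pi(T),\qquad J^\pi(T):=\mathbb E_\pi\sum_{t=1}^Tf_{i_t}(S_t).$$

For a *catalog* $B\subseteq\mathcal N$, let

$$F(B):=\sum_ip_i\max\{f_i(S):S\in\mathcal S,\ S\subseteq B\}.$$

A $K$-segmentation uses at most $KC$ products, so $V_K\le F(B)$ for some nonempty $B$ with $|B|\le KC$.

**Model Discussion.** We say that a market has *$K$ exact clusters* if its profiles have at most $K$ distinct preference vectors. In that case $R_K^\pi$ is the regret against a clairvoyant retailer, as in Bernstein et al. (2019). In a general market, $V_1$ is the revenue of the "weak oracle" in their analysis of full pooling, and $V_I$ is the clairvoyant revenue.

## 4 Earning the Revenue of the Best Segmentation

The referral policy keeps a plan and improves it one product at a time. Section 4.1 describes how a product is tried on a profile. Section 4.2 describes which products are tried, and Section 4.3 gives the guarantee. Throughout, $\Lambda:=\lceil\ln(4CINT)\rceil$.

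### 4.1 Trials

Let $\mathcal A(S,j)$ consist of the feasible assortments other than $S$ that have the form $S\cup\{j\}$, $(S\cup\{j\})\setminus\{l\}$ or $S\setminus\{l\}$, with $l\in S$. There are at most $2C$ of them.

**Lemma 1.** *If $S,S^*\in\mathcal S$ and $f_i(S^*)-f_i(S)=g>0$, then there are $j\in S^*$ and $S'\in\mathcal A(S,j)$ with $f_i(S')-f_i(S)\ge g/\kappa$.*

Fix a precision $\Delta\in(0,1)$ and let $\tau:=\lceil32\Lambda/\Delta^2\rceil$. A *comparison* alternates a challenger $S'$ and the current assortment $a_i$ over successive customers of profile $i$. Let $D_k$ be the challenger's revenue minus that of $a_i$ over the first $k$ pairs. The comparison rejects $S'$ as soon as $D_k<-\tau\Delta/2$. Otherwise it ends after $\tau$ pairs, and it accepts $S'$ if and only if $D_\tau\ge3\tau\Delta/2$.

A *trial* of product $j$ compares the members of $\mathcal A(a_i,j)$ with $a_i$ in turn. It *succeeds*, and stops, at the first acceptance, and the accepted assortment replaces $a_i$. A trial uses at most $4C\tau$ customers of the profile.

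### 4.2 Referral Policy

Let $G:=3\kappa\Lambda$, $g_\ell:=(1-\frac1{3\kappa})^\ell$ and $\Delta_\ell:=g_{\ell-1}/(3\kappa)$. The policy starts from an arbitrary plan. A customer who is not part of a trial receives the assortment in the current plan.

Time is divided into epochs with parameters $n=2,4,8,\dots$. An epoch has $(G+2)n$ customers and is started only if it can be completed. After the last complete epoch, the plan stays fixed. Each epoch has three steps.

**Step 1 (Census).** Record the profile frequencies $\hat p_i$ among $n$ customers. For each $q\in\{1,\frac12,\frac14,\dots\}$ with $q\ge32\Lambda/n$, form the class $\mathcal I_q:=\{i:q\le\hat p_i<2q\}$. Profiles in no class run no trials during the epoch.

**Step 2 (Referrals).** For $\ell=1,\dots,G$, run a *stage* of $n$ customers with precision $\Delta=\Delta_\ell$. The nonempty classes operate separately and concurrently. For the class $\mathcal I_q$, set

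$$H:=|\mathcal I_q|,\qquad m:=\Big\lfloor\frac{nq}{16C\tau}\Big\rfloor,\qquad x:=\min\Big\{H,\sqrt{\Lambda HN/m}\Big\},$$

with $x=H$ if $m=0$. The class runs $m$ *rounds*, each lasting $16C\tau/q$ arrivals to the store.

Every profile begins the stage *open* and is *closed* by its first successful trial. At the start of a round, let $W_j$ be the number of profiles in the class that were closed by a trial of $j$, and let $X:=\sum_jW_j$. Each open profile independently selects at most one product, choosing $j$ with probability

$$\frac1{3H}\Big(W_j+\frac{X+x}N\Big).\tag{1}$$

It then runs a trial of that product, which is abandoned if the round ends first.

**Step 3 (Harvest).** Serve $n$ customers according to the current plan.

The probabilities in (1) sum to $(2X+x)/(3H)\le1$. The first term refers successful products to other profiles. The second searches the whole product set, at a rate that grows with the number of successes.

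### 4.3 Performance Guarantee

**Theorem 1.** *There is an absolute constant $c$ such that, in every market of Section 3, the referral policy satisfies*

$$TF(B)-J^\pi(T)\le c\,\kappa^{5/2}\Lambda^3\sqrt{C|B|(I+N)T}$$

*for every nonempty catalog $B$. In particular, for all $K\ge1$,*

$$R^\pi_K(T)\le c\,C\kappa^{5/2}\Lambda^3\sqrt{K(I+N)T}.$$

For $C=1$, the bound matches, up to logarithms, the lower bound of Lee et al. (2023) for markets with $K\ge2$ exact clusters.

Two properties of rule (1) drive the result.

- *Useful products spread.* Once a product has been discovered, it reaches almost all the profiles that it can improve. Its successes also speed up the search for other products.
- *Exploration pays for itself.* Apart from a small allowance set by $x$, the expected number of trials is bounded by a multiple of the number of successes. The harvest recovers their cost. The policy therefore does not need to know how many segments are worth pursuing.

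## 5 Cost of Finding the Segments

The plan kept by the referral policy may contain many distinct assortments. We now require the retailer to report a plan with few. In this section, $p_i=1/I$ and $r_j=1$, and $K\ge2$ and $C\ge1$ are fixed.

A *procedure* with budget $T$ experiments adaptively on $T$ customers, without regard to revenue, and then outputs a plan $\hat a$. It is *$(K',\rho,\epsilon)$-successful* in a market if, with probability at least $2/3$, the plan $\hat a$ is a $K'$-segmentation with $V(\hat a)\ge\rho V_K-\epsilon$. Let $T^*(K',\rho,\epsilon)$ be the smallest budget of a procedure that is successful in every market. Constants in this section may depend on $K,K',C,\rho$ and $\epsilon$, but not on $I$ or $N$.

### 5.1 Near-Optimal Segmentations

Let $\epsilon_0:=3^{-KC}/(4(C+2)^2)$.

**Theorem 2.** *Consider either demand model and let $0<\epsilon\le\epsilon_0$. There are positive constants $c_0,c_1,c_2$ such that, if $N\ge c_0$ and $I\ge c_0\ln N$, then*

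$$c_1\big(I+NI^{1-1/(KC)}\big)<T^*(K,1,\epsilon)\le c_2\big(I+NI^{1-1/(KC)}\big)\ln^2(IN).$$

The exponent has a simple interpretation. The value of $K$ assortments depends on how the tastes for their $KC$ products vary together across profiles. A profile can be shown only a fraction of order $T/(IN)$ of the products. About $I(T/(IN))^{KC}$ profiles therefore see all of a given set of $KC$ products, and this number must reach one. The proof constructs markets in which seeing all but one of these products reveals nothing.

Call a policy *$K$-capped* if, before each arrival, it chooses a $K$-segmentation and serves the customer accordingly. The choice may be random and may change every period. An example is Thompson sampling under any prior supported on markets with $K$ exact clusters.

**Corollary 1.** *Under the conditions of Theorem 2 with $\epsilon=\epsilon_0$, let $T\le c_1(I+NI^{1-1/(KC)})$. Every $K$-capped policy has $R_K^\pi(T)\ge\epsilon_0T/3$ in some market.*

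For instance, let $I=N$. The referral policy has vanishing regret per customer once $T$ exceeds $N$ by a polylogarithmic factor. A $K$-capped policy can lose a constant amount per customer until $T$ is of order $N^{2-1/(KC)}$. This supports the decision of Bernstein et al. (2019) to leave the number of segments free: a cap of $K$ is costly even when the benchmark has the same cap.

### 5.2 Exact Clusters and Extra Segments

The lower bound needs both an unstructured market and a tight limit on the number of segments.

**Proposition 1.** *Consider either demand model and let $\epsilon\in(0,1)$. A budget of $O((I+N)\ln^2(IN))$ suffices for each of the following:*

*(i) $(K',1,\epsilon)$-success in every market, for some $K'$ that depends only on $K,C$ and $\epsilon$;*

*(ii) $(K,1,\epsilon)$-success in every market with $K$ exact clusters.*

With one slot, we can say exactly what a given number of segments secures at this budget. Define

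$$\rho_1:=1-\Big(1-\frac1K\Big)^{K'},\qquad\rho_2:=1-\Big(1-\frac2K\Big)\Big(1-\frac1K\Big)^{K'-2},$$

and note that $\rho_1<\rho_2$.

**Theorem 3.** *Consider independent demand with $C=1$, and let $K'\ge K$ and $\epsilon>0$.*

*(i) $T^*(K',\rho_1,\epsilon)=O((I+N)\ln^2(IN))$ and $T^*(K',\rho_2,\epsilon)=O((I+N\sqrt I)\ln^2(IN))$.*

*(ii) If $\rho_1+\epsilon<\rho\le1$, there are positive constants $c_0,c_1$ such that $T^*(K',\rho,\epsilon)>c_1N\sqrt I$ whenever $c_0\ln N\le I\le N^2/c_0$.*

## 6 Conclusion

The two benefits of dynamic clustering rest on different foundations. The revenue benefit needs no clusters: one policy competes with the best segmentation of every size. The worst-case cost of reporting the segments does depend on clusters, and without them it can approach the cost of learning each profile separately.

Our bounds describe how the problem scales. Their constants are large, and we make no claim about performance on instances as small as the case study of Bernstein et al. (2019). We have not optimized the dependence of Theorem 1 on $C$. The tolerance in Theorem 2 is exponentially small in $KC$, and the required budget at coarser tolerances remains open beyond the cases covered by Theorem 3.

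## A Proofs

### A.1 Proofs for Section 4

Here $c$ denotes an absolute constant that may change from line to line. We repeatedly use $e^{-\Lambda}\le1/(4CINT)$.

**Proof of Lemma 1.** Pair the elements of $S^*\setminus S$ with those of $S\setminus S^*$ as far as possible. Treat each pair as a swap, and each leftover element as an addition or a deletion. This gives at most $C$ moves. Each is feasible when applied to $S$ alone, because additions occur only if $|S|<|S^*|$. Since $g>0$, the set $S^*$ is nonempty, so each move leads to a member of $\mathcal A(S,j)$ for some $j\in S^*$. For an additive set function $h$, the increments of the moves sum to $h(S^*)-h(S)$.

Under independent demand, take $h=f_i$. Under MNL demand, take $h(S'):=\sum_{j\in S'}\nu^i_j(r_j-f_i(S))$. Then $h(S)=f_i(S)$ and

$$f_i(S')-f_i(S)=\frac{h(S')-h(S)}{1+\sum_{j\in S'}\nu_j^i}.$$

The denominator lies in $[1,C+1]$. Hence $h(S^*)-h(S)\ge g$, some move raises $h$ by at least $g/C$, and that move raises $f_i$ by at least $g/\kappa$. □

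The next lemma analyzes rule (1) for one class in one stage.

**Lemma 2.** *Suppose that the outcome of every possible trial, indexed by round, profile and product, is fixed in advance. Let $|B|=L\ge1$. Let $A_j$, $j\in B$, be disjoint subsets of the class such that a trial of $j$ always succeeds on a profile in $A_j$. Then the expected number of profiles in $\bigcup_jA_j$ that remain open after $m$ rounds is at most*

$$c\sqrt{\frac{LH(\Lambda^2H+\Lambda N)}{m+1}}.$$

*Proof.* For large $c$, the bound exceeds $H$ if $m<640\Lambda$ or $x=H$. Assume that neither holds. Let $w:=\lfloor m/(40\Lambda)\rfloor$, so that $w\ge16$, $w\ge m/(80\Lambda)$ and $x\ge\frac19\sqrt{HN/w}$. Let $u_j$ be the current number of open profiles in $A_j$, and set

$$\bar u:=48\Lambda H/w,\qquad\bar U:=900\sqrt{LHN/w}.$$

For independent variables $Y_l\in[0,1]$ whose means sum to at least $s$, we have

$$\mathbb E\min\Big\{1,\sum_lY_l\Big\}\ge1-\prod_l(1-\mathbb EY_l)\ge1-e^{-s}\ge\tfrac12\min\{1,s\}.\tag{A.1}$$

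*Step 1: a discovered product spreads.* Consider a round that starts with $W_j\ge1$ and $u_j>\bar u$. Let $Y$ be the number of open profiles in $A_j$ that select $j$. By (1) and (A.1), $\mathbb E\min\{1,Y/W_j\}\ge u_j/(6H)$. The new count $W_j'$ is at least $W_j+Y$, so

$$\mathbb E[W_j/W_j']\le1-\tfrac12\mathbb E\min\{1,Y/W_j\}\le e^{-\bar u/(12H)}.$$

Since $u_j$ never increases, the quantity $\mathbf 1\{u_j>\bar u\}/W_j$ contracts in conditional expectation by this factor in every round once $W_j\ge1$. Also, $W_j\le H$. Starting from any time with $W_j\ge1$, the probability that $u_j>\bar u$ after $w$ more rounds is therefore at most $He^{-4\Lambda}$.

Let $\mathcal E$ be the event that this happens for no $j\in B$ and no starting time. A union bound gives $\mathbb P(\mathcal E^c)\le NTHe^{-4\Lambda}\le e^{-3\Lambda}$.

*Step 2: undiscovered products are found.* Call $j\in B$ *hidden* if $W_j=0$ and $u_j\ge2\bar u$. Let $U$ be the sum of $u_j$ over the hidden products. Divide the first $40\Lambda w$ rounds into $20\Lambda$ blocks, each with two halves of $w$ rounds. Fix a block and let $z\in[x,2H]$ be the value of $X+x$ at its start.

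Consider a round in the first half of the block. For each hidden $j$, let $\xi_j$ indicate that some open profile in $A_j$ selects $j$. These indicators are conditionally independent because the sets $A_j$ are disjoint. By (A.1), $\mathbb P(\xi_j=1)\ge\frac12\min\{1,u_jz/(3HN)\}$. Define

$$y:=\min\Big\{1,\sum_{j\text{ hidden}}\xi_j\min\Big\{1,\frac{u_j}{2z}\Big\}\Big\}.$$

The inner sum has conditional mean at least

$$s:=\frac12\sum_{j\text{ hidden}}\min\Big\{1,\ \frac{u_j}{2z},\ \frac{u_jz}{3HN},\ \frac{u_j^2}{6HN}\Big\}.$$

We claim that $s\ge8/w$ whenever $U\ge\bar U$. If the minimum for some $j$ is attained by one of the first two entries, that term alone contributes at least $\min\{1/2,12\Lambda/w\}\ge8/w$. Otherwise,

$$s\ge\frac1{12HN}\sum_{j\text{ hidden}}u_j\min\{u_j,2x\}\ge\frac{\min\{xU,\ U^2/(4L)\}}{12HN}\ge\frac8w.$$

For the middle inequality, note that either the products with $u_j\ge2x$ or the remaining ones account for at least half of $U$. In the latter case, apply Cauchy–Schwarz.

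Thus, when $U\ge\bar U$, (A.1) gives $\mathbb Ey\ge4/w$, and so $\mathbb Ee^{-y}\le1-\frac12\mathbb Ey\le1-2/w$. Say that the block *stalls* if $U\ge\bar U$ at the start of every round in its first half and the values of $y$ in these rounds sum to less than one. By Markov's inequality, a block stalls with conditional probability at most $e(1-2/w)^w\le e^{-1}$. The probability that at least $18\Lambda$ blocks stall is at most $2^{20\Lambda}e^{-18\Lambda}\le e^{-4\Lambda}$.

*Step 3: conclusion.* Suppose that $\mathcal E$ holds and fewer than $18\Lambda$ blocks stall. Consider a block in which the values of $y$ sum to at least one. The hidden products with $\xi_j=1$ in its first half have $\sum_ju_j\ge2z$, where each $u_j$ is measured at the start of the round in which $j$ is found. By $\mathcal E$, each of these counts is at least halved by the end of the block. So at least $z$ profiles close during the block, and $X+x$ at least doubles.

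Such a doubling can occur at most $\log_2(2H/x)\le\log_2(2I\sqrt T)\le2\Lambda$ times. More than $2\Lambda$ blocks do not stall. Hence $U<\bar U$ at the start of some round in the first half of some block.

At least $w$ rounds remain at that time. By $\mathcal E$, every product that is not hidden then ends with $u_j\le2\bar u$. The final number of open profiles in $\bigcup_jA_j$ is therefore at most

$$\min\{H,2L\bar u\}+\bar U\le\sqrt{2LH\bar u}+\bar U.$$

This has the stated order. The excluded events add at most $2He^{-3\Lambda}\le1/T$ to the expectation. □

**Lemma 3.** *Condition on the history before an epoch with parameter $n$. Let $a$ and $a'$ be the plans at its start and end, and let $|B|=L\ge1$. Then:*

*(i) $F(B)-\mathbb EV(a')\le c\,\kappa G\Lambda^{3/2}\sqrt{CL(I+N)/n}$;*

*(ii) the expected revenue of the epoch is at least $(G+2)nV(a)-cG\Lambda^{3/2}\sqrt{CNn}$.*

*Proof.* We first define an event on which all estimates are accurate.

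Call the census *accurate* if $q/2\le p_i\le4q$ for every class $\mathcal I_q$ and $i\in\mathcal I_q$, and $p_i\le128\Lambda/n$ for every profile in no class. By Chernoff bounds, the following holds for each profile except with probability $2e^{-2\Lambda}$: if $p_i\ge16\Lambda/n$, then $p_i/2\le\hat p_i\le2p_i$, and otherwise $\hat p_i<32\Lambda/n$. So the census is accurate except with probability $e^{-\Lambda}$. There are at most $2\Lambda$ classes, and their sizes $H_q$ satisfy $\sum_qqH_q\le1$.

At the start of a stage, draw in advance $\tau$ pairs of revenues for every comparison that could be run in it. This is possible because an open profile still has the assortment with which it began the stage. There are at most $T$ round–profile pairs, and so at most $2CNT$ such comparisons. Call the stage *accurate* if both of the following hold:

- Every profile in a class arrives at least $4C\tau$ times in each round of its class.
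- Every potential comparison satisfies $\max_{k\le\tau}|D_k-kd|\le\tau\Delta/2$, where $d$ is its mean difference.

Given an accurate census, a profile expects at least $8C\tau$ arrivals per round, and it has fewer than $4C\tau$ with probability at most $e^{-C\tau}$. By Hoeffding's maximal inequality, the second condition fails for a given comparison with probability at most $2e^{-\tau\Delta^2/8}\le2e^{-4\Lambda}$. So a stage is accurate except with probability $2e^{-3\Lambda}$. Let $\mathcal G$ be the event that the census and all stages are accurate. Since $G\le T$, we have $\mathbb P(\mathcal G^c)\le2/T$.

In an accurate stage, every trial is completed. A comparison accepts if $d\ge2\Delta$, and it accepts only if $d\ge\Delta$. If $d<0$ and the comparison runs for $k$ pairs, then $(k-1)d\ge D_{k-1}-\tau\Delta/2\ge-\tau\Delta$. Hence

$$k|d|\le\tau\Delta+1\le2\tau\Delta.\tag{A.2}$$

(i) Call a profile in a class *improvable* in a stage if, at the start of the stage, some $S'\in\mathcal A(a_i,j)$ with $j\in B$ beats its current assortment by at least $2\Delta$. Put it in $A_j$ for the smallest such $j$. Call it *missed* if it is improvable and remains open. Let $M_\ell$ be the total arrival probability of the profiles missed in stage $\ell$.

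Condition on the past, and on the arrivals and pre-drawn revenues of the stage. If the census and the stage are accurate, Lemma 2 applies to each class. Using $p_i\le4q$, $m+1\ge nq/(16C\tau)$, $\tau\Delta^2\le33\Lambda$ and Cauchy–Schwarz, we obtain

$$\Delta_\ell\,\mathbb E[M_\ell\mathbf 1_{\mathcal G}]\le c\sqrt{\frac{CL\Lambda}n}\;\mathbb E\sum_q\sqrt{qH_q(\Lambda^2H_q+\Lambda N)}\le c\Lambda^{3/2}\sqrt{\frac{CL(I+N)}n}.\tag{A.3}$$

Define the *gap* of a profile as its best expected revenue within $B$ minus that of its current assortment. On $\mathcal G$, gaps never increase. We claim that a profile in a class that is not missed in stages $1,\dots,\ell$ has gap at most $g_\ell$ after stage $\ell$.

The claim holds for $\ell=0$. For the induction, it suffices to consider a gap in $(g_\ell,g_{\ell-1}]$ at the start of stage $\ell$. Such a gap exceeds $\frac23g_{\ell-1}=2\kappa\Delta_\ell$, so the profile is improvable by Lemma 1. Since it is not missed, its gap falls by at least $\Delta_\ell=g_{\ell-1}-g_\ell$. This proves the claim.

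A profile first missed in stage $\ell$ thus ends with gap at most $g_{\ell-1}=3\kappa\Delta_\ell$. The profiles in no class have total probability at most $\min\{1,128\Lambda I/n\}\le\sqrt{128\Lambda I/n}$. Therefore

$$F(B)-\mathbb EV(a')\le g_G+\sqrt{128\Lambda I/n}+3\kappa\sum_{\ell=1}^G\Delta_\ell\,\mathbb E[M_\ell\mathbf 1_{\mathcal G}]+\frac2T.$$

Since $g_G\le e^{-\Lambda}\le1/T$, part (i) follows from (A.3).

(ii) Let $a^t$ be the plan just before customer $t$ arrives. The expected revenue of the epoch is $\mathbb E\sum_tV(a^t)-\mathbb EZ$, where

$$Z:=\sum_t\big[f_{i_t}(a^t_{i_t})-f_{i_t}(S_t)\big]$$

is the cost of the trials. Let $\Gamma:=\mathbb E[(V(a')-V(a))\mathbf 1_{\mathcal G}]\ge0$. On $\mathcal G$, the value of the plan never decreases, and the harvest uses $a'$. Hence

$$\mathbb E\sum_tV(a^t)\ge(G+2)nV(a)+n\Gamma-2.\tag{A.4}$$

By (A.2), a trial costs at most $4C\tau\Delta$ on $\mathcal G$. By (1), the conditional expected number of trials in a round is at most the current value of $X+x$. Let $X$ now denote the final number of closed profiles in a given class and stage. Then

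$$\mathbb EZ\le2+\mathbb E\sum_{\ell,q}4C\tau\Delta\,m(X+x).$$

Consider first the terms with $X$. We have $4C\tau\Delta\,mX\le\frac14nq\Delta X$. On $\mathcal G$, each closure raises $V$ by at least $q\Delta/2$, so these terms sum to at most $\frac n2(V(a')-V(a))$. Off $\mathcal G$, they sum to at most $nG\le T$. Their expectation is thus at most $n\Gamma/2+2$.

For the terms with $x$, we have

$$4C\tau\Delta\,mx\le4C\tau\Delta\sqrt{\Lambda H_qNm}\le c\Lambda\sqrt{CNn\,qH_q}.$$

These sum to at most $cG\Lambda^{3/2}\sqrt{CNn}$. Subtracting the resulting bound on $\mathbb EZ$ from (A.4) proves part (ii). □

**Proof of Theorem 1.** Let $E$ be the number of complete epochs. If $E=0$, then $T<2(G+2)$ and the bound is trivial. Otherwise $2^E\le T/G$, and the first epoch contributes at most $2(G+2)$ to $TF(B)-J^\pi(T)$.

For $1\le e\le E$, the period following epoch $e$ is either epoch $e+1$ or the remainder of the season. It has at most $(G+2)2^{e+1}$ customers. Apply Lemma 3(i) to epoch $e$ and, if this period is an epoch, apply Lemma 3(ii) to it. The period then contributes at most

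$$c\,\kappa G^2\Lambda^{3/2}\sqrt{C|B|(I+N)2^e}.$$

Summing over $e$ and substituting $2^E\le T/G$ and $G=3\kappa\Lambda$ gives the first bound. The second follows by choosing $B$ with $|B|\le KC$ and $F(B)\ge V_K$. □

### A.2 Proofs for Section 5

A *menu* is a nonempty set $\mathcal M\subseteq\mathcal S$. Its value is

$$v(\mathcal M):=\frac1I\sum_i\max_{S\in\mathcal M}f_i(S),$$

so that $V_K=\max_{|\mathcal M|\le K}v(\mathcal M)$. Lemma 4 underlies the upper bounds, and Lemma 5 underlies the lower bounds.

**Lemma 4.** *Fix integers $k\ge1$ and $b\ge0$, and $\delta\in(0,1)$. Let $|B_0|\le b$. With $O((I+NI^{1-1/k})\ln^2(IN))$ customers, where the constant depends only on $k,b,\delta$ and $C$, one can estimate all of the following within $\delta$, with probability at least $1-\delta$:*

- *$v(\mathcal M)$, for every menu that uses at most $k$ products outside $B_0$;*
- *$f_i(S)$, for every profile $i$ and every feasible $S\subseteq B_0$.*

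*Proof.* Let $A$ be a large constant and $\theta:=\min\{1,(A\ln N/I)^{1/k}\}$. For each profile independently, let $Q_i$ contain $B_0$ and each other product independently with probability $\theta$. Show each $j\in Q_i$, on its own, to $\lceil A\ln(IN)\rceil$ customers of profile $i$. For large $A$, each of the following four statements fails with probability at most $\delta/4$.

First, every $Q_i$ has at most $b+2\theta N+A\ln(IN)$ elements, by a Chernoff bound.

Second, let $n_0$ be the number of visits needed for a set of this size. Every profile arrives at least $n_0$ times among $2In_0$ customers, again by a Chernoff bound. This budget has the stated order.

Third, all the single-product purchase probabilities being measured are estimated within $\delta/(12C)$, by Hoeffding's inequality. Under MNL demand, such a probability is $y=\nu/(1+\nu)\in[0,\frac12]$. We clip the estimate to this interval, on which $\nu=y/(1-y)$ is 4-Lipschitz. In both models, we obtain estimates $\hat f_i(S)$ within $\delta/3$ for all feasible $S\subseteq Q_i$.

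Fourth, consider a menu with $k'\le k$ products outside $B_0$, and let $\xi_i$ indicate that $Q_i$ contains them. The $\xi_i$ are independent with mean $\theta^{k'}$, which is either $1$ or at least $A\ln N/I$. There are $O(N^k)$ such menus. By Bernstein's inequality, all of them satisfy

$$\Big|\frac1{I\theta^{k'}}\sum_i\xi_i\max_{S\in\mathcal M}f_i(S)-v(\mathcal M)\Big|\le\frac\delta3\qquad\text{and}\qquad\frac1{I\theta^{k'}}\sum_i\xi_i\le2.$$

Replacing $f_i$ by $\hat f_i$ adds an error of at most $2\delta/3$. □

For the lower bounds, we use a random market. Let $P_0$ be a distribution on a finite set $\mathcal X$. Let $P_1$ be a distribution on $\mathcal X^L$ under which any $k-1$ coordinates are independent with law $P_0$, where $k\le L$.

Choose a uniformly random ordered list of $L$ distinct products, and let $B^*$ be the set of these *planted* products. Independently for each profile $i$, draw the levels $x^i_j$ of the planted products from $P_1$, and the other levels independently from $P_0$. The preference parameter of profile $i$ for product $j$ is a fixed function of $x_j^i$.

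**Lemma 5.** *If a procedure with budget $T$ outputs a set $\hat B$ of at most $L'$ products, then*

$$\mathbb P(|\hat B\cap B^*|\ge k)\le\binom Lk\bigg[I\Big(\frac{C(T/I+k)}N\Big)^k+\Big(\frac{L'}N\Big)^k\bigg].$$

*Proof.* We may suppose that displaying $j$ to profile $i$ reveals $x_j^i$, since the procedure can then simulate the purchases. Let $Q_i$ be the set of products shown to profile $i$. In the *null* market, all levels are independent with law $P_0$.

Fix the planted list, the arrivals and the procedure's random seed. The probability of a feasible transcript is then the probability that the entries it inspects take the values it records. If $|Q_i\cap B^*|<k$ for all $i$, this probability is the same in the planted and null markets. Hence the event

$$\{|\hat B\cap B^*|<k\ \text{ and }\ |Q_i\cap B^*|<k\text{ for all }i\}$$

has the same probability in both markets.

In the null market, $\hat B$ and the $Q_i$ are independent of $B^*$. A fixed set of size $s$ contains at least $k$ planted products with probability at most $\binom Lk(s/N)^k$. Also, $|Q_i|\le CT_i$, where the number of arrivals $T_i$ is binomial with parameters $T$ and $1/I$.

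It remains to check that $\mathbb ET_i^k\le(T/I+k)^k$. Expand $T_i^k$ in falling factorials. The $l$th factorial moment is at most $(T/I)^l$, and its coefficient, a Stirling number of the second kind, is at most $\binom klk^{k-l}$. A union bound over the $Q_i$ and $\hat B$ completes the proof. □

Given the planted list, $v(\mathcal M)$ is an average of $I$ independent variables in $[0,1]$. Write $\bar v(\mathcal M)$ for its conditional mean. There are at most $(N+1)^{CK'}$ menus of size at most $K'$. So for any fixed $\eta>0$, if $I\ge c_0\ln N$ with $c_0$ large, Hoeffding's inequality gives

$$\mathbb P\big(|v(\mathcal M)-\bar v(\mathcal M)|\le\eta\ \text{ for all }|\mathcal M|\le K'\big)\ge\tfrac56.\tag{A.5}$$

**Proof of Theorem 2.** Let $L:=KC$.

*Upper bound.* Let $\delta:=\epsilon/4$. Apply Lemma 4 with $B_0=\emptyset$ and $k=L$, and choose the menu of size at most $K$ with the largest estimated value. Apply the lemma again with $k=1$ and with $B_0$ equal to the set of products in this menu. Give each profile its best estimated assortment from the menu. With probability at least $1-2\delta\ge2/3$, the resulting plan has value at least $V_K-4\delta$.

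For the lower bound, we use levels $x^i_j\in\{1,2,3\}$ and set $\mu_j^i$ or $\nu^i_j$ equal to $x^i_j/4$. Then $f_i(S)=\phi(\sum_{j\in S}x^i_j)$, where $\phi(s)=s/(4C)$ under independent demand and $\phi(s)=s/(4+s)$ under MNL demand. In both cases, $\phi$ is increasing and

$$\phi(2C)-\phi(2C-1)\ge\frac1{(C+2)^2},\qquad\phi(3C)-\phi(3C-2)\ge\frac1{2(C+2)^2}.\tag{A.6}$$

*Budgets $T\le I/2$.* Fix two disjoint assortments of size $C$. Each profile independently picks one of them uniformly at random. It has level 3 for the products in that assortment and level 1 for all others. Then $V_K=\phi(3C)$.

At least $I/2$ profiles never arrive. Given the transcript, each of them independently receives an assortment other than its own with probability at least $1/2$. By Hoeffding's inequality, at least $I/8$ do so with probability at least $1-e^{-I/16}>1/3$. By (A.6), the loss is then at least $1/(16(C+2)^2)>\epsilon_0$. So no procedure with such a budget is successful in every market.

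*Budgets $I/2<T\le c'NI^{1-1/L}$.* We use the random market with $P_0$ uniform on $\{1,2,3\}$. Index the planted coordinates by $(d,l)$, with $d\le K$ and $l\le C$. Define functions $\chi_{dl}$ by their values at the levels $(1,2,3)$:

$$\chi_{dl}:=\begin{cases}(-1,\,1,\,0)&\text{if }d=1,\\ (1,\,-1,\,0)&\text{if }d\ge2,\ l=1,\\ (0,\,1,\,-1)&\text{if }d\ge2,\ l\ge2.\end{cases}$$

Let $\chi(x):=\prod_{d,l}\chi_{dl}(x_{dl})$ and $P_1(x):=3^{-L}(1+\chi(x))$. Each $\chi_{dl}$ sums to zero. Hence $P_1$ is a probability distribution under which any $L-1$ coordinates are independent and uniform.

Let $s_d:=\sum_lx_{dl}$, and let $v_0$ be the mean of $\phi(\max_ds_d)$ under the uniform distribution. We compare two kinds of menus with $v_0$.

First, consider the planted menu $\mathcal M^*$, whose $d$th assortment consists of the products $(d,1),\dots,(d,C)$. On the support of $\chi$, we have $s_1\le2C$ and $s_d\ge2C-1$ for $d\ge2$. So $\max_ds_d=\max_{d\ge2}s_d$ there, except at the single point where every $\chi_{dl}$ equals one. At that point, the two maxima are $2C$ and $2C-1$. Moreover, $\sum_x\chi(x)\phi(\max_{d\ge2}s_d)=0$, as one sees by summing over $x_{11}$ first. Therefore

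$$\bar v(\mathcal M^*)=v_0+3^{-L}\big[\phi(2C)-\phi(2C-1)\big]\ge v_0+4\epsilon_0.$$

Second, consider a menu $\mathcal M$ of size at most $K$ that omits some planted product. For each profile, the levels of the products in $\mathcal M$ are independent and uniform. By the inequality of Harris (1960), decreasing events in independent variables are positively correlated. So for every $z$,

$$\mathbb P\Big(\max_{S\in\mathcal M}\sum_{j\in S}x^i_j\le z\Big)\ge\prod_{S\in\mathcal M}\mathbb P\Big(\sum_{j\in S}x_j^i\le z\Big)\ge\mathbb P(s\le z)^K,$$

where $s$ is a sum of $C$ independent uniform levels. Since $\phi$ is increasing, $\bar v(\mathcal M)\le v_0$.

Apply (A.5) with $\eta=\epsilon_0$ and $K'=K$. On that event, $V_K\ge v_0+3\epsilon_0$, while every $K$-segmentation that omits a planted product has value at most $v_0+\epsilon_0$. An acceptable output must therefore use all $L$ planted products.

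We may assume that the output is always a $K$-segmentation. Since $T>I/2$, we have $T/I+L\le3LT/I$. By Lemma 5 with $k=L'=L$, the output uses all the planted products with probability at most $(3CLc')^L+(L/N)^L$. This is at most $1/3$ for small $c'$ and large $c_0$.

The probability of an acceptable output, averaged over markets, is thus at most $\frac16+\frac13<\frac23$. We conclude that $T^*(K,1,\epsilon)>\max\{I/2,\ c'NI^{1-1/L}\}$. □

**Proof of Corollary 1.** Run the policy for $T$ customers, and output the segmentation that it chose in a uniformly random period. This plan $\hat a$ satisfies $V(\hat a)\le V_K$ and $R_K^\pi(T)=T\,\mathbb E[V_K-V(\hat a)]$. Since $T<T^*(K,1,\epsilon_0)$, there is a market in which $V_K-V(\hat a)>\epsilon_0$ with probability above $1/3$. □

**Proof of Proposition 1.** Choose a nonempty catalog $B^\circ$ with $|B^\circ|\le KC$ and $F(B^\circ)\ge V_K$. For any catalog $B$, apply Lemma 1 to the best assortments within $B$ and within $B^\circ$ of each profile for which the latter is better. Averaging over profiles gives

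$$\sum_{j\in B^\circ}\big[F(B\cup\{j\})-F(B)\big]\ge\frac{V_K-F(B)}\kappa.$$

The quantity $F(B\cup\{j\})$ is the value of a menu with at most one product outside $B$. Lemma 4 with $k=1$ therefore estimates it within $\delta$ for all $j$. Adding the product $\hat\jmath$ with the largest estimate yields

$$V_K-F(B\cup\{\hat\jmath\})\le\Big(1-\frac1{\kappa KC}\Big)\big(V_K-F(B)\big)+2\delta.\tag{A.7}$$

Start from $B=\emptyset$ and repeat this step $b:=\lceil\kappa KC\ln(2/\epsilon)\rceil$ times. Then $F(B)\ge V_K-\epsilon/2-2b\delta$. One more application of Lemma 4 estimates $f_i(S)$ within $\delta$ for all $i$ and all feasible $S\subseteq B$.

For (i), give each profile its best estimated assortment within $B$. This plan has at most $K':=(b+1)^C$ distinct assortments and value at least $F(B)-2\delta$.

For (ii), note that with $K$ exact clusters, $F(B)$ is attained by a $K$-segmentation. So the $K$-segmentation within $B$ with the largest estimated value has true value at least $F(B)-2\delta$.

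Taking $\delta:=\epsilon/(4(b+1))$ bounds the loss by $\epsilon$ and the failure probability by $1/4$. □

**Proof of Theorem 3.** (i) Here $\kappa=C=1$. Applying (A.7) $K'$ times from $B=\emptyset$ gives $F(B)\ge\rho_1V_K-2K'\delta$.

For $\rho_2$, first use Lemma 4 with $k=2$ to find a pair of products within $2\delta$ of the best pair. The best pair has value at least $2V_K/K$, as one sees by keeping the two highest-earning segments of an optimal $K$-segmentation. Applying (A.7) another $K'-2$ times gives $F(B)\ge\rho_2V_K-2K'\delta$.

In both cases, assign the profiles as in Proposition 1(i), using only the single-product assortments in $B$, and take $\delta$ sufficiently small.

(ii) Use the random market with $L=K$ and $\mu^i_j=x_j^i\in\{0,1\}$. Let $P_0(1)=1/K$, and let $P_1$ be uniform on the $K$ unit vectors. Each coordinate of $P_1$ has law $P_0$, so Lemma 5 applies with $k=2$. Every profile buys one of the planted products with certainty, so $V_K=1$.

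For a set of at most $K'$ products that includes at most one planted product, the levels of each profile are independent with law $P_0$. The corresponding menu therefore has $\bar v\le\rho_1$. On the event in (A.5) with $\eta=(\rho-\epsilon-\rho_1)/2$, an acceptable output must use at least two planted products. By Lemma 5, this has probability at most

$$\binom K2\bigg[\Big(\frac T{N\sqrt I}+\frac{2\sqrt I}N\Big)^2+\Big(\frac{K'}N\Big)^2\bigg].$$

Suppose that $T\le c_1N\sqrt I$ and $c_0\ln N\le I\le N^2/c_0$, with $c_1$ small and $c_0$ large. Then this bound is at most $1/3$. The average probability of an acceptable output is at most $\frac16+\frac13<\frac23$, so the procedure is unsuccessful in some market. □
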